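\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Inc}{\mathcal{I}_{\mathrm{nc}}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\title{The Worst-Case False Discovery Rate with Internal Negative Controls
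under Positive Dependence and a Gaussian Batch Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ranking each test statistic among internal negative controls gives p-values
that are unaffected by a shared batch effect. Gao and Zhao proved that the
Benjamini--Hochberg procedure with these p-values controls the false discovery
rate (FDR) in two situations. In one, the test statistics are positive
regression dependent (PRDS) and the controls are an independent sample from the
null. In the other, nulls and controls are jointly exchangeable. We show that
the two guarantees cannot be combined, and we find the exact first-order cost.
In our model all statistics share an additive Gaussian batch effect that
accounts for a fixed fraction $\rho\in(0,1)$ of the null variance. The null
residuals are marginally normal, the control residuals form an independent
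normal sample, and the test statistics are PRDS. Every null p-value is then
exactly valid. Let $N$ be the smaller of the number of hypotheses and the number
of controls. If $N\to\infty$ and $\log(1/q)=o(\sqrt{\log N})$, the worst-case
FDR at level $q$ is
\[
(1+o(1))\min\{1,\ \rho\,q\log N\}.
\]
At a fixed level it therefore tends to one for every $\rho\in(0,1)$, although it
is at most $q$ when $\rho=0$. The extremal examples are not jointly normal. We
also show that any procedure with FDR at most a fixed $\alpha$ throughout the
model is asymptotically no more likely to reject than a trivial level-$\alpha$
test at some sparse alternative where the uncorrected procedure is valid and
makes many true discoveries.
\end{abstract}

\section{Introduction}\label{sec:intro}

The null distribution of a test statistic in a high-throughput experiment is
often shifted by conditions that affect the whole experiment. Internal negative
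controls are units in the same experiment whose null hypotheses are known to
hold. They undergo the same shift, so a comparison with them removes it. Gao and
Zhao \cite{gao} make this comparison through the Rank Among Negative Controls
(RANC) p-value and then apply the Benjamini--Hochberg (BH) procedure
\cite{bh}. We call the combination BH-RANC.

Theorem~3.1 and Corollary~3.1 of \cite{gao} give two sets of conditions under
which BH-RANC controls the false discovery rate (FDR). Under the first, the test
statistics may have any positive regression dependence on the subset of true
nulls (PRDS), but the controls must be an i.i.d.\ null sample independent of
them. Under the second, the controls may share a batch effect with the test
statistics, but the nulls and controls must be jointly exchangeable given the
non-nulls.

This paper asks how far the first guarantee extends when a batch effect is
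present. For an additive Gaussian batch effect of any fixed size, the
worst-case inflation of the FDR is logarithmic in the size of the problem. Its
leading constant is the fraction of the variance that is due to the batch.

\subsection{Motivating example}\label{sec:motivation}

The proteomic analysis in \cite{gao} compares $740$ membrane proteins with
$2067$ control proteins measured in the same samples. A simple description of
such data is
\begin{equation}\label{eq:model}
T_i=\sqrt{\rho}\,Z+\sqrt{1-\rho}\,X_i,
\end{equation}
where $Z\sim\calN(0,1)$ is common to all proteins and the residual $X_i$ is
standard normal for nulls and controls. With independent residuals, this is the
equicorrelated multivariate normal (EMN) model of \cite[Remark~7]{gao}, and the
second guarantee applies. With $\rho=0$, PRDS test statistics and independent
controls, the first guarantee applies.

An investigator may well expect both features. All proteins are processed
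together, so $\rho>0$. The proteins under investigation are also biologically
related, so their residuals need not be independent. Suppose that the
investigator is willing to assume that their test statistics are PRDS. Then each
RANC p-value is exactly valid, and BH applied to the unadjusted p-values
$\Phi(T_i)$ controls the FDR \cite{by}. It is natural to expect the same of
BH-RANC.

\subsection{Overview of the results}\label{sec:overview}

We work in model \eqref{eq:model} with a fixed $\rho\in(0,1)$. The residuals are
independent of $Z$, the control residuals are an independent i.i.d.\ sample, and
the test statistics are PRDS (Definition~\ref{def:class}). There are $n$
hypotheses and $m$ controls, and $N=n\wedge m\to\infty$. The nominal level $q$
may be fixed or may decrease, subject to $\log(1/q)=o(\sqrt{\log N})$.

Our first result is a counter-example (Theorem~\ref{thm:lower}). Under the
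global null, the FDR of BH-RANC can be as large as
$(1-o(1))\min\{1,\rho q\log N\}$. In the example, the entire vector of test
statistics and controls is positive regression dependent, and the test
statistics are exchangeable among themselves.

Our second result is a matching upper bound, valid for any configuration of
non-nulls (Theorem~\ref{thm:upper}). Together, the two results show that
$\alpha/(\rho\log N)$ is, to first order, the largest level at which BH-RANC has
FDR at most a fixed $\alpha$ throughout the model. The required correction is
thus $\rho$ times the logarithmic correction for arbitrary dependence.

Our third result applies to every procedure, even one that observes $Z$
(Theorem~\ref{thm:all}). Suppose that a procedure has FDR at most a fixed
$\alpha$ throughout the model. Then there is a sparse two-group alternative with
independent residuals at which its probability of making any discovery is at
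most about $\alpha$. At the same alternative, BH-RANC at level $\alpha$ controls
the FDR and makes polynomially many true discoveries with probability tending to
one.

\subsection{Literature review}\label{sec:literature}

RANC p-values are also known as conformal p-values. FDR control with them was
proved under independence or exchangeability by Bates et al.\ \cite{bates} and
Mary and Roquain \cite{mary}. The extension to PRDS test statistics is due to
Gao and Zhao \cite{gao}, and it is the result whose limits we study. Weighted
conformal p-values need not be PRDS \cite{jin}, and Lim \cite{lim} showed that
BH can exceed its level with them. Our p-values are unweighted, and every null
has the same distribution as the controls.

Under arbitrary dependence, BH has FDR at most $q\sum_{k\le n}1/k$ \cite{by}.
The harmonic factor is sharp \cite{hommel,guo}. Li and Zhang \cite{li}
determine the exact worst case when the p-values are conditionally independent
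and the nulls are conditionally identically distributed. Like the extremal
examples in these papers, ours chooses a scale at random and places an excess of
null statistics there. The new difficulty is to do this while keeping the
statistics PRDS, with the help of only a weak common factor.

Two recent results show other limits of PRDS. Barber and Samworth
\cite[Proposition~6]{barber} obtain a logarithmic inflation for PRDS compound
p-values, which are valid on average but not individually. Zhang \cite{zhang}
shows that mirror thresholds can fail for uniform PRDS p-values. In our setting
the procedure is BH and the p-values are individually exact. What is lost is the
positive dependence, which does not survive removal of the batch effect.

For jointly normal statistics, Dobriban \cite{dobriban} gave a two-sided
counter-example to FDR control. Lei \cite{lei} proved one-sided and two-sided
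lower bounds of order $q\sqrt{\log(1/q)}$. If $\rho\ge1/2$, every normal
residual vector with unit variances gives nonnegative correlations in
\eqref{eq:model}. The one-sided examples therefore transfer to our model for
such $\rho$ and large $m$. This argument does not cover small $\rho$, and those
lower bounds do not grow with $N$. To our knowledge, the best previous upper
bound for our model is the harmonic one.

Our upper bound begins with an inequality used by Su \cite{su} in the
FDR-linking theorem. Lemma~\ref{lem:record} uses the telescoping idea behind the
usual PRDS argument \cite{by,blanchard}, applied to a different monotone
functional.

\subsection{Outline and notation}

Section~\ref{sec:setup} defines the model. Section~\ref{sec:lower} gives a
criterion for positive regression dependence and the counter-example.
Section~\ref{sec:upper} gives the upper bound, and Section~\ref{sec:all} treats
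general procedures. Section~\ref{sec:discussion} discusses the scope of the
results. Full proofs are in Appendix~\ref{sec:proofs}.

We write $\phi$ and $\Phi$ for the standard normal density and cumulative
distribution function (CDF). The words increasing and decreasing are used in the
weak sense. Limits are taken as $N=n\wedge m\to\infty$ with $\rho$ fixed. There
is no restriction on $n/m$, and $q\in(0,1)$ may depend on $(n,m)$.

\section{Setup and terminology}\label{sec:setup}

Let $\calI=\{1,\dots,n\}$ index the hypotheses under investigation. Let
$\calI_0\subseteq\calI$ index the $n_0$ true nulls, and let
$\Inc=\{n+1,\dots,n+m\}$ index the controls. Small statistics are evidence
against the null. The RANC p-values are
\[
p_i=\frac{1+\#\{j\in\Inc:T_j\le T_i\}}{1+m},\qquad i\in\calI.
\]
BH-RANC at level $q$ finds the largest $R$ with $p_{(R)}\le qR/n$ and rejects the
$R$ hypotheses with $p_i\le qR/n$. If there is no such index, then $R=0$. The
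false discovery proportion ($\FDP$) is the number of rejected true nulls divided
by $R\vee1$, and $\FDR=\EE[\FDP]$.

\begin{definition}
A vector $(T_i)$ is \emph{PRDS} on a set of indices if, for each $j$ in that
set, there is a version of its conditional law given $T_j=t$ under which the
probability of every increasing Borel set is increasing in $t$. The vector is
\emph{PRD} if this holds for all of its indices.
\end{definition}

\begin{definition}\label{def:class}
For $0\le\rho<1$, the class $\calM_\rho$ consists of all choices of $\calI_0$
and of the law of $(Z,X_1,\dots,X_{n+m})$ such that, with $T_i$ given by
\eqref{eq:model},
\begin{enumerate}[label=(\alph*)]
\item $Z\sim\calN(0,1)$ is independent of $(X_i)_{i\in\calI\cup\Inc}$;
\item $X_i\sim\calN(0,1)$ for every $i\in\calI_0\cup\Inc$;
\item $(X_j)_{j\in\Inc}$ is i.i.d.\ and independent of $(X_i)_{i\in\calI}$;
\item $(T_i)_{i\in\calI}$ is PRDS on $\calI_0$.
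\end{enumerate}
\end{definition}

In $\calM_\rho$, any one null statistic together with all the controls has
exactly the EMN law. Each null $p_i$ is therefore uniform on
$\{1/(m+1),\dots,1\}$. When $\rho=0$, Definition~\ref{def:class} is condition
(i) of \cite[Theorem~3.1]{gao} with a normal null, so $\FDR\le q$ on $\calM_0$.

\section{The mixture perspective: a lower bound}\label{sec:lower}

\subsection{A criterion for PRD}

The RANC p-values depend only on the residuals. We therefore look for residuals
that are unfavourable to BH but become PRD once the batch effect is added. We
take them to be i.i.d.\ given a latent variable $\Theta$. The following
criterion does not require their conditional laws to be stochastically ordered
in $\Theta$.

\begin{lemma}\label{lem:prd}
Let $0<\rho<1$. Let $\Theta$ have density $\nu$ on $\RR$. Given
$\Theta=\theta$, let $(X_i)_{i\in\calI}$ be i.i.d.\ with CDF $F_\theta$ and
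density $f_\theta$, where $\int f_\theta(x)\nu(\theta)\dd\theta=\phi(x)$ for all
$x$. Let $Z$ and $(X_j)_{j\in\Inc}$ be i.i.d.\ standard normal and independent
of these variables. Suppose that, for some $\gamma\in(1-\rho,1)$ and
$c,\eta>0$,
\begin{enumerate}[label=(\alph*)]
\item $F_{\theta+\gamma u}(x-(1-\gamma)u)\le F_\theta(x)\le F_{\theta+u}(x+u)$
for all $x,\theta$ and $u\ge0$;
\item $F_\theta(x)\le F_{\theta'}(x+\eta)$ for all $x,\theta,\theta'$;
\item $w(x,s):=\nu(x-s)f_{x-s}(x)/\phi(x)$ is positive, and $\log w(x,s)$ is
$c$-Lipschitz in $x$ for every $s$;
\item $c\eta\exp\{c\eta+\eta^2/(8\rho)\}\le\gamma-(1-\rho)$.
\end{enumerate}
Then $(T_i)_{i\in\calI\cup\Inc}$ is PRD.
\end{lemma}

When a statistic increases, its conditional law assigns a fraction $\rho$ of the
increase to the batch effect and a fraction $1-\rho$ to the residual. The first
part raises all the other statistics. The second part moves $\Theta$ and may
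lower some of them. Condition (a) says that the first effect is the stronger
one, with some room to spare. Conditions (b)--(d) ensure that this room absorbs
the change in $w(x,\cdot)$, the conditional density of $X_i-\Theta$ given
$X_i=x$.

\subsection{The counter-example}

\begin{theorem}\label{thm:lower}
Fix $\rho,\zeta\in(0,1)$ and suppose that $\log(1/q)=o(\sqrt{\log N})$. For all
large $N$ there is a member of $\calM_\rho$ with $\calI_0=\calI$ such that
\begin{enumerate}[label=(\alph*)]
\item $(T_i)_{i\in\calI\cup\Inc}$ is PRD and has a positive joint density;
\item $(T_i)_{i\in\calI}$ is exchangeable;
\item $T$ can be coupled with a centred EMN vector $T'$ of correlation $\rho$ so
that $\max_i|T_i-T_i'|\le\zeta$ almost surely;
\item BH-RANC at level $q$ has $\FDR\ge(1-\zeta)\min\{1,\rho q\log N\}$.
\end{enumerate}
\end{theorem}

The constant has a simple heuristic explanation. To force a rejection at
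$\theta$, the ratio $F_\theta/\Phi$ must reach $1/q$ there. Condition (a) of
Lemma~\ref{lem:prd} allows the ratio to rise abruptly, but it can then decay
only about as fast as $\Phi(x)^{-\rho}$. On the axis $\log\Phi(x)$, such a bump
has area $1/(\rho q)$. The usable part of that axis has length $\log N$, and the
ratio must average to one over $\theta$. So the bumps can have total probability
$\rho q\log N$, up to a maximum of one.

\begin{remark}
Under the global null, the FDR of BH is the type I error of Simes' test. So for
fixed $q$, Simes' test with RANC p-values can have type I error tending to one
in $\calM_\rho$; compare \cite[Proposition~3.2]{gao}. The proof also covers the
p-values with $2$ in place of $1$ in the numerator, which appear in
\cite[Proposition~4.1]{gao}.
\end{remark}

\begin{remark}
The controls in Theorem~\ref{thm:lower} have exactly the EMN law. No diagnostic
based on the controls alone, including the subgroup comparison in
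\cite[Section~7.1]{gao}, can distinguish the example from a model in which
BH-RANC is valid.
\end{remark}

\section{The empirical process perspective: an upper bound}\label{sec:upper}

The heuristic above concerns one family of mixtures. The next result shows that
no other dependence structure, and no choice of non-nulls, gives a larger
leading constant.

\begin{theorem}\label{thm:upper}
Fix $\rho\in(0,1)$ and suppose that $\log(1/q)=o(\log N)$. Uniformly over
$\calM_\rho$, BH-RANC at level $q$ satisfies
\[
\FDR\le(\rho+o(1))\,q\log N.
\]
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} immediately give the worst case.

\begin{corollary}\label{cor:sharp}
Fix $\rho\in(0,1)$. If $\log(1/q)=o(\sqrt{\log N})$, then
\[
\sup_{\calM_\rho}\FDR=(1+o(1))\min\{1,\rho q\log N\}.
\]
In particular, the supremum tends to $1$ for fixed $q$. It tends to $\alpha$ for
$q=\alpha/(\rho\log N)$ with fixed $\alpha\in(0,1)$.
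\end{corollary}

The proof of Theorem~\ref{thm:upper} counts records of the null empirical
process.

\begin{definition}
Let $V(y)$ be the number of points of a finite collection that are at most $y$,
and let $G$ be positive, continuous and strictly increasing. We call $y$ a
\emph{$G$-record} of $V$ if $V(y')/G(y')<V(y)/G(y)$ for every $y'>y$.
\end{definition}

Let $V$ count the null residuals. Up to errors caused by estimating the null,
the FDP is at most $q$ times the maximum of $V/(n\Phi)$ over the possible
thresholds. As the smallest allowed threshold decreases, this maximum grows only
at $\Phi$-records. The harmonic bound allows a record at every scale. The next
lemma is used to show that the relevant records occupy asymptotically at most a
fraction $\rho$ of the scales.

\begin{lemma}\label{lem:record}
Let $(L_j)_{j\in\calI_0}$ be PRD, where each $L_j$ takes values in
$(-\infty,0)$ and has a positive density there. Put
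$C(l)=\#\{j\in\calI_0:L_j\le l\}$. Fix $\rho\in(0,1)$, $\kappa\ge\log n_0$ and
$l_0<0$. For $u\ge0$, let $E(l,u)$ be the event that $l+u$ is an $\exp$-record
of $C$ and $\log C(l+u)<\kappa+(1-\rho)l$. Then, for every $i\in\calI_0$,
\[
\int_{l_0}^0\PP\big(E(l,u)\mid L_i=l\big)\dd l\le\kappa-\log n_0+\rho|l_0|.
\]
\end{lemma}

\begin{remark}
The proof of Theorem~\ref{thm:upper} uses only the joint law of the nulls and
controls. The non-null statistics may therefore depend on them arbitrarily. The
only property of BH that is used is that every rejected hypothesis has
$p_i\le qR/n$, which is the self-consistency condition of \cite{blanchard}.
\end{remark}

\begin{remark}
The inflation is not caused by error in estimating the batch effect. Suppose
that $Z$ is known and BH is applied to $\Phi(X_i)$, $i\in\calI$. Then
Corollary~\ref{cor:sharp} holds with $N=n$. The proofs are the same, with the
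steps concerning the controls omitted.
\end{remark}

\section{General multiple testing procedures}\label{sec:all}

One might hope that another procedure could recognise the unfavourable members
of $\calM_\rho$ and keep the power of BH-RANC elsewhere. The next result limits
this possibility.

By a \emph{two-group model} we mean \eqref{eq:model} with the following
residuals. Each hypothesis is false independently with probability $\pi_1$.
Given these labels, the residuals are independent. They are standard normal for
nulls and controls, and they have a common continuous law for non-nulls. The
labels and residuals are independent of $Z$. BH-RANC controls the FDR in every
such model, by the exchangeable case of \cite[Corollary~3.1]{gao}.

\begin{theorem}\label{thm:all}
Fix $\rho,\zeta\in(0,1)$ and suppose that $\log(1/q)=o(\sqrt{\log N})$. Consider
any sequence of procedures with $\FDR\le\alpha$ throughout $\calM_\rho$. They
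may be randomised and may use $\rho$ and $Z$. There are a constant
$\varepsilon>0$ and a sequence of two-group models with $\pi_1\to0$ in which
\begin{enumerate}[label=(\alph*)]
\item BH-RANC at level $q$ makes at least $N^\varepsilon$ true discoveries with
probability tending to one;
\item for all large $N$, the probability that the given procedure makes any
discovery is at most
\[
(1+\zeta)\,\alpha\Big(1+\frac{1}{\rho q\log N}\Big).
\]
\end{enumerate}
\end{theorem}

The proof modifies the counter-example so that each $F_\theta$ with a bump is
the marginal law of an ordinary two-group model. The excess mass of the bumps is
compensated at the other values of $\theta$.

\section{Discussion}\label{sec:discussion}

It matters whether positive dependence is assumed before or after the batch
effect is removed. If the \emph{residuals} $(X_i)_{i\in\calI}$ are PRDS and
(a)--(c) of Definition~\ref{def:class} hold, then BH-RANC controls the FDR for
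every $\rho$. This follows from \cite{gao}, because the p-values are the same as
when $\rho=0$. If only the \emph{statistics} are PRDS, their positive dependence
may be supplied by the batch effect, and ranking among the controls discards it.
An argument for positive dependence in an application should therefore concern
the residuals.

Our results are worst-case and asymptotic. The construction needs $N$ to be very
large, especially for small $\rho$, and we make no claim about the inflation in
the proteomic dataset. The extremal residuals are marginally but not jointly
normal. The non-null law in Theorem~\ref{thm:all} is not a shifted normal law.

Two questions remain. The first is to describe the transition as $\rho\to0$ with
$N$. The second is to find the constant for other batch-effect models. Both of
our bounds use that $Z$ is Gaussian and independent of the residuals.

\begin{thebibliography}{99}
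\bibitem{barber} R.~F. Barber and R.~J. Samworth. False discovery rate control
with compound p-values. arXiv:2507.21465.
\bibitem{bates} S.~Bates, E.~Cand\`es, L.~Lei, Y.~Romano and M.~Sesia. Testing
for outliers with conformal p-values. \emph{Ann. Statist.} 51 (2023), 149--178.
\bibitem{bh} Y.~Benjamini and Y.~Hochberg. Controlling the false discovery rate:
a practical and powerful approach to multiple testing. \emph{J. R. Statist. Soc.
B} 57 (1995), 289--300.
\bibitem{by} Y.~Benjamini and D.~Yekutieli. The control of the false discovery
rate in multiple testing under dependency. \emph{Ann. Statist.} 29 (2001),
1165--1188.
\bibitem{blanchard} G.~Blanchard and E.~Roquain. Two simple sufficient
conditions for FDR control. \emph{Electron. J. Statist.} 2 (2008), 963--992.
\bibitem{dobriban} E.~Dobriban. The Benjamini--Hochberg procedure can fail to
control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.
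\bibitem{gao} Z.~Gao and Q.~Zhao. Simultaneous hypothesis testing using internal
negative controls with an application to proteomics. arXiv:2303.01552, version
of March 2023.
\bibitem{guo} W.~Guo and M.~B. Rao. On control of the false discovery rate under
no assumption of dependency. \emph{J. Statist. Plann. Inference} 138 (2008),
3176--3188.
\bibitem{hommel} G.~Hommel. Tests of the overall hypothesis for arbitrary
dependence structures. \emph{Biometrical J.} 25 (1983), 423--430.
\bibitem{jin} Y.~Jin and E.~J. Cand\`es. Model-free selective inference under
covariate shift via weighted conformal p-values. arXiv:2307.09291.
\bibitem{lei} L.~Lei. How much can Gaussian dependence inflate the
Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.
\bibitem{li} Z.~Li and Z.~Zhang. Sharp false discovery rate bounds for the
Benjamini--Hochberg procedure under conditional independence. arXiv:2612.48850.
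\bibitem{lim} R.~Lim. Almost controlled: the FDR of Benjamini--Hochberg on
weighted conformal p-values. arXiv:2611.21509.
\bibitem{mary} D.~Mary and E.~Roquain. Semi-supervised multiple testing.
\emph{Electron. J. Statist.} 16(2) (2022).
\bibitem{su} W.~J. Su. The FDR-linking theorem. arXiv:1812.08965.
\bibitem{zhang} X.~Zhang. Mirror and knockoff+ thresholds under dependence.
arXiv:2607.17084.
\end{thebibliography}

\appendix
\section{Technical proofs}\label{sec:proofs}

Throughout, $a=1-\rho$ and $h=\phi/\Phi$. We use the following standard facts.
The functions $h$ and $(1-\Phi)/\phi$ are decreasing. For $y<0$ we have
$|y|\le h(y)\le|y|+1$. As $y\to-\infty$, $-\log\Phi(y)\sim y^2/2$.

\subsection{Results in Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:prd}]
Write $S_j=T_j/\sqrt a=Z'+X_j$, where $Z'\sim\calN(0,\rho/a)$. The sections of an
increasing set are increasing, and they grow with the coordinate that is held
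fixed. So it suffices to show that $H(t)=\PP(S_{-i}\in\mathcal D\mid S_i=t)$ is
increasing for each $i$ and each increasing set $\mathcal D$.

If $i\in\Inc$, then given $S_i=t$ we have $Z'\sim\calN(\rho t,\rho)$,
independently of $X_{-i}$, whose law is unchanged. The claim follows. From now
on let $i\in\calI$.

\textbf{Step 1.} We write $H$ as an average of simpler functions. Given $S_i=t$,
the residual $X_i$ has the $\calN(at,\rho)$ density $g_t$, and $Z'=t-X_i$. Given
also $X_i=x$, the offset $X_i-\Theta$ has density $w(x,\cdot)$. Define
\[
G(z,\theta)=\PP\big((z+X_j)_{j\ne i}\in\mathcal D\mid\Theta=\theta\big),
\qquad\Gamma_s(t,x)=G(t-x,x-s).
\]
Then $H(t)=\iint g_t(x)w(x,s)\Gamma_s(t,x)\dd x\dd s$.

The coordinates are independent given $\Theta$. Hence
$G(z',\theta')\ge G(z,\theta)$ whenever $z'\ge z$ and
$F_{\theta'}(y-z')\le F_\theta(y-z)$ for all $y$. By (a) and (b), it follows
that for $u\ge0$ and all $s,s'$,
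\begin{equation}\label{eq:Gamma}
\Gamma_s(t,x+u)\le\Gamma_s(t,x)\le\Gamma_s(t+u,x+\gamma u),
\qquad\Gamma_s(t,x)\le\Gamma_{s'}(t,x-\eta).
\end{equation}
For $v\in(0,1)$, let $x_s(t)=\sup\{x:\Gamma_s(t,x)>v\}\in[-\infty,\infty]$. By
\eqref{eq:Gamma}, $H=\int_0^1H_v\dd v$, where
\[
H_v(t)=\int\!\!\int_{-\infty}^{x_s(t)}g_t(x)w(x,s)\dd x\dd s,
\]
and
\begin{equation}\label{eq:roots}
x_s(t+u)\ge x_s(t)+\gamma u,\qquad x_{s'}(t)\ge x_s(t)-\eta.
\end{equation}

\textbf{Step 2.} We fix $v$ and $t$ and prove $H_v(t+u)\ge H_v(t)$ for $u\ge0$.
If some $x_s(t)=-\infty$, then all are, and $H_v(t)=0$. If some
$x_s(t)=\infty$, then $H_v(t+u)=1$. We may thus assume that all are finite.

Put $y_s=x_s(t)+(\gamma-a)u$. Since $g_{t+u}(y+au)=g_t(y)$, \eqref{eq:roots}
gives
\[
H_v(t+u)\ge J(u):=\int\!\!\int_{-\infty}^{y_s}g_t(y)w(y+au,s)\dd y\dd s,
\qquad J(0)=H_v(t).
\]
We have $|\partial_xw|\le cw$ and $\int w(x,s)\dd s=1$, and the $y_s$ lie in an
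interval of length at most $\eta$. So $J$ is locally absolutely continuous, and
for almost every $u$,
\[
J'(u)=\int\Big\{(\gamma-a)g_t(y_s)w(y_s+au,s)
+a\int_{-\infty}^{y_s}g_t(y)\,\partial_xw(y+au,s)\dd y\Big\}\dd s.
\]
Because $\int\partial_xw(x,s)\dd s=0$ for almost every $x$, the lower limit
$-\infty$ may be replaced by any $y^*$ that does not depend on $s$. Choose $y^*$
to minimise $g_t$ on the smallest closed interval containing all the $y_s$.

Let $y$ lie between $y^*$ and $y_s$. Since $(\log g_t)''=-1/\rho$ and
$g_t(y^*)\le g_t(y_s)$, we have $g_t(y)\le e^{\eta^2/(8\rho)}g_t(y_s)$. By (c),
$|\partial_xw(y+au,s)|\le ce^{c\eta}w(y_s+au,s)$. Therefore
\[
J'(u)\ge\Big(\gamma-a-c\eta\,e^{c\eta+\eta^2/(8\rho)}\Big)
\int g_t(y_s)w(y_s+au,s)\dd s\ge0
\]
by (d). Thus $H_v(t+u)\ge J(u)\ge J(0)=H_v(t)$.
\end{proof}

\paragraph{The construction.}
We give one construction for both Theorem~\ref{thm:lower} and
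Theorem~\ref{thm:all}. Fix $\varepsilon\in(0,1/4)$ and set
\[
r=(1-\varepsilon)\rho,\qquad\beta=1-r,\qquad
\gamma=1-\rho+\varepsilon\rho/2<\beta,\qquad c=20/\varepsilon^2.
\]
Fix $\delta\in(0,1)$ so small that $\eta=8\delta$ satisfies
Lemma~\ref{lem:prd}(d). These constants do not depend on $N$. Put
\[
B=\sqrt{2\log N},\qquad A=(1+\varepsilon)/q,\qquad\tau=B^{-2},\qquad
\calJ=[-(1-\varepsilon)B,-\varepsilon B].
\]
The assumption on $q$ says that $\log A=o(B)$.

For $\theta\in\calJ$, define a bump and a cutoff by
\[
\tilde K_\theta(\theta+s)=\frac{A\phi(\theta)}{|\theta|}\times
\begin{cases}0,&s\le-\tau,\\ 1+s/\tau,&-\tau<s\le0,\\
e^{\beta|\theta|(s\wedge\delta)},&s>0,\end{cases}
\qquad
\chi(\theta)=\min\Big\{1,\frac{e^{\dist(\theta,\calJ^c)}-1}{AB^2}\Big\}.
\]
Let $K_\theta=\chi(\theta)\tilde K_\theta$ for $\theta\in\calJ$, and
$K_\theta=0$ otherwise. Put $\mu(\theta)=K_\theta(\infty)$ and
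$\Delta_\theta=K_\theta-\mu(\theta)\Phi$.

For a parameter $0<\lambda\le1/\log N$, let $\nu(\theta)=\lambda|\theta|$ on
$\calJ$. This gives $\calJ$ the mass $\nu(\calJ)=(1-2\varepsilon)\lambda\log N$.
Extend $\nu$ continuously to $\RR$, with exponential decay on both sides at the
rate $\lambda B/(1-\nu(\calJ))\le1/(\varepsilon B)$. Then $\nu$ is a positive
probability density, and $|\nu'|\le\nu$ for large $N$.

Finally, let $\psi$ be a Lipschitz function and $\bar\psi$ a number with
\begin{equation}\label{eq:psi}
0\le\psi\le\bar\psi\le1/\varepsilon,\qquad|\psi'|\le1/\varepsilon,\qquad
\int\psi\nu=1,\qquad\lambda A\bar\psi\le(1-\varepsilon)r.
\end{equation}
Note that $\bar\psi\ge1$. Define
\begin{equation}\label{eq:F}
F_\theta=\Phi+\Delta_\theta-\psi(\theta)\bar\Delta,\qquad
\bar\Delta=\int\Delta_\theta\,\nu(\theta)\dd\theta.
\end{equation}
Then $F_\theta(-\infty)=0$, $F_\theta(\infty)=1$ and
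$\int F_\theta\,\nu(\theta)\dd\theta=\Phi$. The function $F_\theta(x)$ is locally
Lipschitz in $(x,\theta)$.

\begin{proposition}\label{prop:construction}
Assume \eqref{eq:psi} and $\log A=o(B)$. For all large $N$ the following hold.
\begin{enumerate}[label=(\roman*)]
\item Each $F_\theta$ is a CDF with a positive density, and the hypotheses of
Lemma~\ref{lem:prd} are satisfied. Moreover,
$\Phi(x-4\delta)\le F_\theta(x)\le\Phi(x+4\delta)$ for all $x$.
\item The set $\calJ_1=\{\theta\in\calJ:\chi(\theta)=1\}$ has
$\nu(\calJ_1)\ge(1-3\varepsilon)\lambda\log N$.
\item For $\theta\in\calJ_1$ we have
$nK_\theta(\theta)\ge(1+\varepsilon)N^\varepsilon$. Given $\Theta=\theta$, with
probability $1-o(1)$ uniformly over $\calJ_1$, the set
$\{i\in\calI:X_i\le\theta\}$ is nonempty and BH-RANC rejects all of it.
\end{enumerate}
\end{proposition}

\begin{proof}
All $o(1)$ terms are uniform in $x$ and $\theta$. Inequalities are asserted for
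large $N$, and those involving derivatives hold almost everywhere.

\textbf{Step 1.} We bound the bump. Let
$k(\theta,s)=K_\theta'(\theta+s)/\phi(\theta+s)$. For $\theta\in\calJ$ we have
$k=\chi\tilde k$, where
\[
\tilde k(\theta,s)=\begin{cases}
Ae^{\theta s+s^2/2}/(\tau|\theta|),&-\tau<s<0,\\
A\beta e^{-r|\theta|s+s^2/2},&0<s<\delta,\\
0,&\text{otherwise}.\end{cases}
\]
Thus $\tilde k\le AB^2$ and $|\partial_\theta\tilde k|\le\tilde k$. Also
$|\chi'|\le\chi+1/(AB^2)$, and $\chi$ vanishes at the ends of $\calJ$. Hence
\begin{equation}\label{eq:k}
|\partial_\theta k|\le2k+1.
\end{equation}
The mass $\tilde\mu(\theta)=\tilde K_\theta(\infty)$ satisfies
\[
\frac{\tilde\mu(\theta)}{\phi(\theta+\delta)}
=\frac{Ae^{-r|\theta|\delta+\delta^2/2}}{|\theta|}
\le Ae^{-r\varepsilon\delta B}=o(1/B),
\]
and $|\mu'|\le2B\tilde\mu$. Therefore
\begin{equation}\label{eq:mu}
\mu(\theta)+|\mu'(\theta)|=o(1)\,\phi(\theta+\delta).
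\end{equation}

\textbf{Step 2.} We show that the density is positive. Differentiating
\eqref{eq:F} gives
\begin{equation}\label{eq:density}
\frac{f_\theta(x)}{\phi(x)}=b(x,\theta)+k(\theta,x-\theta),\qquad
b(x,\theta)=1-\mu(\theta)+\psi(\theta)\{\bar\mu-\omega(x)\},
\end{equation}
where $\bar\mu=\int\mu\nu=o(1)$ and $\omega(x)=\int\nu(x-s)k(x-s,s)\dd s$. In
particular, $\int f_\theta(x)\nu(\theta)\dd\theta=\phi(x)$ for every $x$.

The function $\omega$ vanishes unless $x\le x_*:=-\varepsilon B+1$. In the
integral defining it, $\theta=x-s$ has $|\theta|=|x|+s$. Separating $s<0$ from
$s>0$, we find for $x\le x_*$ that
\begin{equation}\label{eq:omega}
\omega(x)\le\lambda A\Big\{e^{B\tau+\tau^2/2}
+\frac{\beta(|x|+1)}{r|x|-1}\Big\}
=\lambda A\Big\{1+\frac\beta r+o(1)\Big\}=(1+o(1))\frac{\lambda A}{r}.
\end{equation}
By \eqref{eq:psi}, $\bar\psi\omega\le1-\varepsilon+o(1)$. So $\omega\le1$ and
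$b\ge\varepsilon/2$. Thus $F_\theta$ is a CDF, with
$f_\theta\ge(\varepsilon/2)\phi$ and $F_\theta\ge K_\theta$.

\textbf{Step 3.} We verify Lemma~\ref{lem:prd}(c). By \eqref{eq:k} and
$|\nu'|\le\nu$, we have $|\omega'|\le3\omega+1\le4$. So the derivative of
$x\mapsto b(x,x-s)$ is at most $7/\varepsilon$ in absolute value. Since
$w(x,s)=\nu(x-s)\{b(x,x-s)+k(x-s,s)\}$,
\[
|\partial_x\log w|\le1+\frac{7/\varepsilon+2k+1}{b+k}
\le3+\frac{16}{\varepsilon^2}\le c.
\]

\textbf{Step 4.} We show that the perturbation is small away from the bump.
First,
\begin{equation}\label{eq:Deltabar}
|\bar\Delta(x)|=o(1)\,\phi(x)\qquad\text{for all }x.
\end{equation}
For $x\le x_*$, $\bar\Delta(x)=\int_{-\infty}^x\omega\phi-\bar\mu\Phi(x)$ is a
difference of two numbers in $[0,\Phi(x)]$, and $\Phi(x)\le\phi(x)/|x_*|$. For
$x\ge x_*$, $\bar\Delta(x)=\bar\mu(1-\Phi(x))$, so $\bar\Delta/\phi$ is
nonnegative and decreasing there. This proves \eqref{eq:Deltabar}.

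Call $(\theta-\tau,\theta+\delta)$ the \emph{window} of $\theta\in\calJ$. For
other $\theta$ the window is empty. To the left of the window,
$\Delta_\theta=-\mu(\theta)\Phi$ and $\Phi\le\phi$. To its right,
$\Delta_\theta=\mu(\theta)(1-\Phi)$ and $(1-\Phi)/\phi\le1/\phi(\theta+\delta)$.
By \eqref{eq:mu},
\begin{equation}\label{eq:outside}
|\Delta_\theta(x)|+|\partial_\theta\Delta_\theta(x)|=o(1)\,\phi(x)
\qquad\text{outside the window}.
\end{equation}

\textbf{Step 5.} We verify Lemma~\ref{lem:prd}(b). For $x$ outside the window,
Step~4 gives $|F_\theta(x)-\Phi(x)|=o(1)\phi(x)$. Since
$f_\theta\ge(\varepsilon/2)\phi$, both $F_\theta(x+\delta)-\Phi(x-\delta)$ and
$\Phi(x+\delta)-F_\theta(x-\delta)$ are then at least
\[
\frac\varepsilon2\{\Phi(x+\delta)-\Phi(x-\delta)\}-o(1)\phi(x)
\ge\{\varepsilon\delta e^{-1/2}-o(1)\}\phi(x)>0.
\]
Here we used $\phi(x+u)+\phi(x-u)\ge2\phi(x)e^{-u^2/2}$. The window has length
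less than $2\delta$, so every point is within $\delta$ of a point outside it. By
monotonicity, $F_\theta(x+2\delta)\ge\Phi(x-2\delta)$ and
$\Phi(x+2\delta)\ge F_\theta(x-2\delta)$ for all $x$. This gives the
inequalities in (i), and hence condition (b) with $\eta=8\delta$.

\textbf{Step 6.} We verify Lemma~\ref{lem:prd}(a). Let
$D=\partial_x+\partial_\theta$. We claim that
\begin{equation}\label{eq:velocity}
0\le DF_\theta(x)\le f_\theta(x)/\gamma.
\end{equation}
Outside the window, Step~4 gives $DF_\theta=(1+o(1))f_\theta$, which suffices.
Inside the window, \eqref{eq:mu} and \eqref{eq:Deltabar} give
\[
DF_\theta=b\phi-\mu'\Phi-\psi'\bar\Delta+DK_\theta=(b+o(1))\phi+DK_\theta.
\]
The operator $D$ holds $s=x-\theta$ fixed. So in the window,
\[
D\log\tilde K_\theta=|\theta|+\frac1{|\theta|}-\beta(s\vee0)=|\theta|+O(1),
\qquad\tilde K_\theta(x)\le\frac{\tilde k(\theta,s)\phi(x)}{\beta|\theta|}.
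\]
The last bound is an equality for $s>0$. For $s<0$ it follows from
$\tau\le1/(\beta|\theta|)$. Together with $\tilde k\le AB^2$, it implies
$|\chi'|\tilde K_\theta\le K_\theta+\phi/(\beta|\theta|)$. Hence
\[
DF_\theta=(b+o(1))\phi+(|\theta|+O(1))K_\theta,\qquad
0\le|\theta|K_\theta\le k\phi/\beta.
\]
Since $b\ge\varepsilon/2$ and $\gamma<\beta<1$, this proves
\eqref{eq:velocity}.

By \eqref{eq:velocity}, the derivative of $F_\theta(x)$ with respect to
$(x,\theta)$ is nonnegative in the direction $(1,1)$ and nonpositive in the
direction $(\gamma-1,\gamma)$. Integration gives condition (a) along almost
every line in these directions, and continuity gives it along every line. This
completes (i).

\textbf{Step 7.} We prove (ii) and (iii). The set $\calJ\setminus\calJ_1$
consists of two intervals of length $\log(1+AB^2)=o(B)$, on which
$\nu\le\lambda B$. Its mass is $o(\lambda\log N)$, which gives (ii).

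For $\theta\in\calJ_1$,
\[
F_\theta(\theta)\ge K_\theta(\theta)=A\phi(\theta)/|\theta|\ge A\Phi(\theta),
\qquad N\Phi(\theta)\ge N^{2\varepsilon-\varepsilon^2-o(1)}\ge N^\varepsilon.
\]
This gives the first claim of (iii). Let $R_\theta$ and $V_\theta$ count the
residuals that are at most $\theta$ in $\calI$ and in $\Inc$, respectively.
Given $\Theta=\theta$, both are binomial. By Chebyshev's inequality, with
probability $1-o(1)$,
\[
R_\theta\ge(1-\varepsilon/4)\,nA\Phi(\theta),\qquad
2+V_\theta\le(1+\varepsilon/4)(m+1)\Phi(\theta).
\]
On this event $R_\theta\ge1$ and $(2+V_\theta)/(m+1)\le qR_\theta/n$, because
$(1-\varepsilon/4)(1+\varepsilon)\ge1+\varepsilon/4$. All $R_\theta$ hypotheses
with $X_i\le\theta$ then have p-values at most $qR_\theta/n$, and so they are
rejected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\psi\equiv\bar\psi=1$ and $\lambda=\min\{1/\log N,(1-\varepsilon)r/A\}$,
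so that \eqref{eq:psi} holds. Take $\delta\le\zeta/4$. By
Proposition~\ref{prop:construction}(i) and Lemma~\ref{lem:prd}, the resulting
law belongs to $\calM_\rho$ with $\calI_0=\calI$, and it satisfies (a) and (b).

For (c), generate $X_i=F_\Theta^{-1}(U_i)$ and $X_i'=\Phi^{-1}(U_i)$,
$i\in\calI$, from the same independent uniform variables. Use the same $Z$ and
the same controls for both vectors. Then $|X_i-X_i'|\le4\delta\le\zeta$.

Under the global null, the FDR is the probability of a rejection. By
Proposition~\ref{prop:construction}(ii) and (iii),
\[
\FDR\ge(1-o(1))(1-3\varepsilon)\lambda\log N
\ge(1-o(1))\frac{(1-3\varepsilon)(1-\varepsilon)^2}{1+\varepsilon}
\min\{1,\rho q\log N\}.
\]
A sufficiently small $\varepsilon$ gives (d).
\end{proof}

\subsection{Results in Section~\ref{sec:upper}}

The case $n_0=0$ is trivial, so we assume $n_0\ge1$.

\begin{proof}[Proof of Lemma~\ref{lem:record}]
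For $l_0\le l<0$, define
\[
\Psi(l)=\min\Big\{\kappa-\rho l,\ \ u+\log\sup_{l'\ge l+u}C(l')e^{-l'}\Big\}.
\]
This is decreasing in $l$ and in each $L_j$. Taking $l'=u$, where $C(u)=n_0$,
shows that
\begin{equation}\label{eq:range}
\log n_0\le\Psi(l)\le\kappa+\rho|l_0|.
\end{equation}
On $E(l,u)$ we have $\Psi(l)=\log C(l+u)-l$. On this event $C(l')e^{-l'}$ is
strictly smaller at each of the finitely many jumps of $C$ to the right of $l+u$
than it is at $l+u$. So $l+u+v$ is still a record for all small $v>0$, and $C$
has the same value there. It follows that $\Psi(l+v)\le\Psi(l)-v$ for all small
$v>0$.

Let $g(l)=\EE[\Psi(l)\mid L_i=l]$. By PRD,
$g(l+v)\le\EE[\Psi(l+v)\mid L_i=l]$. Hence $g$ is decreasing. Wherever it is
differentiable, Fatou's lemma gives
\[
-g'(l)\ge\liminf_{v\downarrow0}
\EE\Big[\frac{\Psi(l)-\Psi(l+v)}{v}\,\Big|\,L_i=l\Big]
\ge\PP\big(E(l,u)\mid L_i=l\big).
\]
The integral of $-g'$ is at most the total decrease of $g$. By
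\eqref{eq:range}, this is at most $\kappa-\log n_0+\rho|l_0|$.
\end{proof}

We now define
\[
V(y)=\#\{i\in\calI_0:X_i\le y\},\qquad W(y)=\frac{V(y)}{n\Phi(y)},\qquad
W^*(y)=\sup_{y'\ge y}W(y').
\]

\begin{proposition}\label{prop:maximal}
Fix $\rho\in(0,1)$. Let $\Phi(y_0)=e^{-\ell}$, where $\ell\to\infty$ and
$\log(1/q)=o(\ell)$. Uniformly over $\calM_\rho$,
\[
\EE\big[\min\{1,qW^*(y_0)\}\big]\le(\rho+o(1))\,q\ell.
\]
\end{proposition}

\begin{proof}
Fix $\varepsilon\in(0,1)$, and note that $|y_0|\sim\sqrt{2\ell}$.

\textbf{Step 1.} We express the maximum through records. The function $W^*$ is
continuous, decreasing and piecewise smooth, with limit $n_0/n\le1$ at infinity.
Except at finitely many points, its derivative is $-Wh$ at the $\Phi$-records of
$V$ and zero elsewhere. Let $\mathcal A(y)$ be the event that $y$ is a
$\Phi$-record and $qW(y)<1$. Then
\[
\min\{1,qW^*(y_0)\}\le q+q\int_{y_0}^\infty W(y)h(y)\ind_{\mathcal A(y)}\dd y.
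\]
Write $V(y)$ as a sum of indicators, and substitute $y=X_i+s$ in the $i$th term.
Taking expectations gives
\begin{equation}\label{eq:sum}
\EE\big[\min\{1,qW^*(y_0)\}\big]\le q+\frac qn\sum_{i\in\calI_0}
\iint_{s\ge0,\ x+s\ge y_0}Q(x,s)P_i(x,s)\dd x\dd s,
\end{equation}
where
\[
Q(x,s)=\frac{\phi(x)\phi(x+s)}{\Phi(x+s)^2},\qquad
P_i(x,s)=\PP\big(\mathcal A(x+s)\mid X_i=x\big).
\]

\textbf{Step 2.} We restrict the range of integration. Let $s_0=|y_0|^{-1/2}$
and
\[
\mathcal C=\{(x,s):y_0\le x+s\le\varepsilon y_0,\ 0\le s\le s_0\}.
\]
The integral of $Q$ over $s\ge0$, $x+s>\varepsilon y_0$ equals
$-\log\Phi(\varepsilon y_0)=(\varepsilon^2+o(1))\ell$. Its integral over
$s>s_0$, $y_0\le x+s\le\varepsilon y_0$ equals
\[
\int_{y_0}^{\varepsilon y_0}h(y)\frac{\Phi(y-s_0)}{\Phi(y)}\dd y
\le\ell\,e^{-\varepsilon|y_0|s_0}=o(\ell).
\]
So restricting each integral in \eqref{eq:sum} to $\mathcal C$ loses at most
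$(\varepsilon^2+o(1))\ell$. Uniformly on $\mathcal C$,
\begin{equation}\label{eq:Q}
Q(x,s)=h(x+s)^2e^{xs+s^2/2}=(1+o(1))\,x^2e^{-|x|s}.
\end{equation}

\textbf{Step 3.} We pass from records of the residuals to records of the
statistics. Let $Y_j=\sqrt a\,T_j$, so that $Y_j-Y_i=a(X_j-X_i)$. For
$i\in\calI_0$, the law of $X_i$ given $Y_i=t$ is $\calN(t,\rho)$. Choose a
constant $c_0$ with $\PP(|\calN(0,\rho)|\le c_0)\ge1-\varepsilon$, and put
\[
\Lambda(t)=a^{-1}\log\Phi(t-c_0),\qquad L_j=\Lambda(Y_j),\quad j\in\calI_0.
\]
The vector $(L_j)$ is PRD, because $\Lambda$ is strictly increasing. To $(t,s)$
we associate
\[
l=\Lambda(t),\qquad u=\Lambda(t+as)-\Lambda(t)=\int_0^sh(t-c_0+av)\dd v.
\]
We use Lemma~\ref{lem:record} with
\[
\kappa=\log(n/q)+c_1\sqrt\ell,\qquad
l_0=\Lambda(y_0-1-c_0)=-(1+o(1))\,\ell/a,
\]
where $c_1$ is a sufficiently large constant depending on $c_0$.

Suppose that $(x,s)\in\mathcal C$, $|t-x|\le c_0$, $X_i=x$ and $Y_i=t$. Then
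$l_0\le l<0$. We claim that
\begin{equation}\label{eq:inclusion}
\mathcal A(x+s)\ \text{ implies }\ E(l,u).
\end{equation}
First, $C(\Lambda(t+as'))=V(x+s')$ for all $s'$. For $v\ge0$ we have
$x+v\ge t-c_0+av$, and $h$ is decreasing. So for $s'>s$,
\[
\log\frac{\Phi(x+s')}{\Phi(x+s)}=\int_s^{s'}h(x+v)\dd v
\le\Lambda(t+as')-\Lambda(t+as).
\]
If $x+s$ is a $\Phi$-record, it follows that
$C(l')e^{-l'}<C(l+u)e^{-(l+u)}$ for $l+u<l'<0$. This extends to $l'\ge0$,
because $C$ is constant beyond $\max_jL_j<0$. So $l+u$ is an $\exp$-record.

Second, $0\le x+s-(t-c_0)\le2c_0+1$. If $qW(x+s)<1$, concavity of $\log\Phi$
gives
\[
\log C(l+u)<\log\frac nq+\log\Phi(x+s)
\le\log\frac nq+al+(2c_0+1)h(t-c_0)\le\kappa+al,
\]
since $h(t-c_0)=O(\sqrt\ell)$. This proves \eqref{eq:inclusion}.

\textbf{Step 4.} We compare the integrals. The map $(t,s)\mapsto(l,u)$ is
injective, with Jacobian $h(t-c_0)h(t-c_0+as)/a$. For $(x,s)\in\mathcal C$ and
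$|t-x|\le c_0$, we have $h(t-c_0+av)=|x|+O(1)$ for $0\le v\le s$. Hence
$u=|x|s+o(1)$. By \eqref{eq:Q}, the Jacobian multiplied by $e^{-u}$ equals
$(1+o(1))Q(x,s)/a$, uniformly.

The event $\mathcal A(x+s)$ depends only on the residuals, which are independent
of $Z$. Its conditional probability given $X_i=x$ and $Y_i=t$ is therefore
$P_i(x,s)$. Integrate the inequality of Lemma~\ref{lem:record} against
$e^{-u}\dd u$, change variables, condition further on $X_i$, and use
\eqref{eq:inclusion}. This gives
\begin{align*}
\kappa-\log n_0+\rho|l_0|
&\ge\int_0^\infty\!\!\int_{l_0}^0e^{-u}\,\PP\big(E(l,u)\mid L_i=l\big)\dd l\dd u\\
&\ge\frac{1-o(1)}{a}\iint_{\mathcal C}Q(x,s)P_i(x,s)
\int_{x-c_0}^{x+c_0}\frac1{\sqrt\rho}\,\phi\Big(\frac{x-t}{\sqrt\rho}\Big)
\dd t\dd x\dd s\\
&\ge\frac{1-\varepsilon-o(1)}{a}\iint_{\mathcal C}QP_i.
\end{align*}
Since $a|l_0|=(1+o(1))\ell$ and $\kappa-\log n_0=\log(n/n_0)+o(\ell)$,
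\[
\iint_{\mathcal C}QP_i\le
\frac{(\rho+o(1))\ell+\log(n/n_0)}{1-\varepsilon-o(1)}.
\]
Insert this bound and Step~2 into \eqref{eq:sum}, and use
$(n_0/n)\log(n/n_0)\le1$. We obtain
\[
\EE\big[\min\{1,qW^*(y_0)\}\big]
\le\Big\{\frac{\rho}{1-\varepsilon}+\varepsilon^2+o(1)\Big\}q\ell.
\]
The result follows because $\varepsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\varepsilon\in(0,1)$. Let $\Phi(y_0)=q/(N+1)$, so that
$\ell=(1+o(1))\log N$, and let $k_0=\lceil\log N\rceil$. Write
$U_{(1)}<\dots<U_{(m)}$ for the order statistics of the independent uniform
variables $\Phi(X_j)$, $j\in\Inc$. Let $\mathcal G$ be the event that
\[
U_{(k)}\le(1+\varepsilon)k/(m+1)\qquad\text{for all }k_0\le k\le m.
\]
For large $N$, failure at $k$ requires a binomial variable with mean at least
$(1+\varepsilon/2)k$ to be less than $k$. By Chernoff's bound, this has
probability at most $e^{-c_\varepsilon k}$ for some $c_\varepsilon>0$. So
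$\PP(\mathcal G^c)=O(N^{-c_\varepsilon})=o(q)$.

Suppose that $R\ge1$, and put $t=qR/n$ and $K=\lfloor(m+1)t\rfloor$. Every
rejected hypothesis has $1/(m+1)\le p_i\le t<1$. So $1\le K\le m$ and
$t\ge\max\{q/n,1/(m+1)\}\ge\Phi(y_0)$. We distinguish two cases.

If $K<k_0$, then $1/R\le q/(np_i)$ for each rejected $i$ gives
\[
\FDP\le\frac qn\sum_{i\in\calI_0}\frac{\ind\{p_i<k_0/(m+1)\}}{p_i}.
\]
Each null $p_i$ is uniform on its grid. The expectation of the right side is
thus at most $q\sum_{k<k_0}1/k=O(q\log\log N)$.

If $K\ge k_0$ and $\mathcal G$ holds, every rejected null satisfies
$\Phi(X_i)<U_{(K)}\le(1+\varepsilon)t$. There are at most
$(1+\varepsilon)tnW^*(y_0)$ such nulls. This remains true when
$(1+\varepsilon)t\ge1$, because $W^*\ge n_0/n$. Dividing by $R=nt/q$, we get
$\FDP\le(1+\varepsilon)\min\{1,qW^*(y_0)\}$.

Combining the cases with Proposition~\ref{prop:maximal} gives
\[
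\FDR\le o(q)+O(q\log\log N)+(1+\varepsilon)(\rho+o(1))\,q\log N.
\]
Let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Results in Section~\ref{sec:all}}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Use the construction with
\[
\lambda=\Big\{\log N+\frac{A}{(1-\varepsilon)r}\Big\}^{-1},\qquad
\psi(\theta)=\bar\psi\,\min\{1,\dist(\theta,\calJ)\},
\]
where $\bar\psi$ is determined by $\int\psi\nu=1$. The two unit intervals
adjacent to $\calJ$ have total mass at most $\lambda B$. So for large $N$,
\[
1/\bar\psi\ge1-(1-2\varepsilon)\lambda\log N-\lambda B
\ge1-(1-\varepsilon)\lambda\log N\ge\max\{\varepsilon,\ 1-\lambda\log N\}.
\]
Since $1-\lambda\log N=\lambda A/\{(1-\varepsilon)r\}$, condition \eqref{eq:psi}
holds. By Proposition~\ref{prop:construction}(i) and Lemma~\ref{lem:prd}, the
mixture belongs to $\calM_\rho$ with $\calI_0=\calI$.

Let $\PP_\theta$ be the law of $(Z,X)$, and of any randomisation, given
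$\Theta=\theta$. FDR control under the mixture means that
\[
\int\PP_\theta(\text{the procedure makes a discovery})\,\nu(\theta)\dd\theta
\le\alpha.
\]
By Proposition~\ref{prop:construction}(ii), there is a $\theta\in\calJ_1$ at
which this probability is at most
\[
\frac{\alpha}{(1-3\varepsilon)\lambda\log N}
=\frac{\alpha}{1-3\varepsilon}
\Big\{1+\frac{1+\varepsilon}{(1-\varepsilon)^2\rho q\log N}\Big\}.
\]
For sufficiently small $\varepsilon$, this is at most the bound in (b).

At this $\theta$ we have $\psi(\theta)=0$, so
$F_\theta=(1-\mu(\theta))\Phi+K_\theta$. Thus $\PP_\theta$ is also the law of the
data in the two-group model with $\pi_1=\mu(\theta)=o(1)$ and non-null residual
CDF $K_\theta/\mu(\theta)$. This proves (b) for that model.

In the same model, the number of non-nulls with $X_i\le\theta$ is binomial with
mean $nK_\theta(\theta)\ge(1+\varepsilon)N^\varepsilon$. By Chebyshev's
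inequality, it is at least $N^\varepsilon$ with probability $1-o(1)$. By
Proposition~\ref{prop:construction}(iii), BH-RANC rejects all of these
hypotheses with probability $1-o(1)$. This proves (a).
\end{proof}

\end{document}
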